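# TIGHT QUERY TIME UNDER SETH FOR LOGISTIC DATA ATTRIBUTION AFTER RESELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When validation chooses the regularization strength, the effect of deleting data includes the effect of choosing again. We study how fast this effect can be computed for $\ell_2$-regularized logistic regression after arbitrary polynomial-time preprocessing. Take $n$ records in the unit ball, at most $n^\beta$ candidate strengths in $[n^{-\alpha},1]$, and a partition of the records into sources of size at most $n^\gamma$, where $\gamma<1$. A query deletes some sources. It asks for the change in one selected prediction, certified to inverse-polynomial precision up to the disagreement among nearly tied candidates. Ignoring factors polynomial in the dimension, the bit length, and the number of deleted sources, we give a deterministic algorithm with query time $n^Q$, where

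$$Q=\min\{\beta,\alpha/2\}+\mathbf 1\{\alpha+\gamma\ge1\}.$$

Under the randomized Strong Exponential Time Hypothesis (SETH), no algorithm has a smaller worst-case exponent. In this sense, reselection among $K$ strengths of size at least $\lambda$ multiplies the optimal cost of attribution by $\min\{K,\lambda^{-1/2}\}$. For $\beta>0$, the lower bound holds even for distinguishing a probability change below $0.01$ from one above $0.99$. Its proof makes a regularization path enumerate almost $\lambda^{-1/2}$ Boolean assignments.

## 1 INTRODUCTION

An attribution system is built once and then asked about many deletions. If the learning procedure picks its regularization strength on a validation sample, every answer must account for a new choice. The direct method refits all $K$ candidates. One could hope to do far better, since the candidates share a loss, the retained sample is nearly the original one, and much can be stored in advance.

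Anonymous (2027) formulates attribution to this retrain-and-reselect procedure and asks how much of the menu has to be refitted. That work supplies certificates and compares particular refinement rules. It notes that its limits do not extend to algorithms with unrestricted access to the data. We determine the worst-case query exponent of such algorithms for logistic regression, the learner in its classification experiments. The upper bounds are unconditional, and the lower bounds assume SETH.

The answer has two factors. The first is the cost of a query for one fixed configuration. It jumps from essentially constant to essentially $n$ when a source may contain $n\lambda$ records. The second is the effective menu size, which is $K$ until it saturates at $\lambda^{-1/2}$. Table 1 shows that the factors multiply.

Table 1: Optimal polynomial order of the query time under SETH, for features in the unit ball and inverse-polynomial precision. Factors polynomial in the dimension, the bit length, and the number of deleted sources are omitted.

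| Allowed source size | One strength $\lambda$ | Menu of $K$ strengths in $[\lambda,1]$ |
|---|---|---|
| Polynomially below $n\lambda$ | $1$ | $\min\{K,\lambda^{-1/2}\}$ |
| At least $n\lambda$ | $n$ | $n\min\{K,\lambda^{-1/2}\}$ |

In the second row, for $K\le\lambda^{-1/2}$, no method improves polynomially on refitting the entire menu from scratch. This covers influence warm starts, screening, Newton steps, and stored surrogate models. In the first row, every candidate is stable and its deletion effects can be tabulated. The selected prediction nevertheless remains polynomially expensive.

## 2 THE QUERY PROBLEM AND ITS EXPONENT

Absorb each label $\pm1$ into its feature vector. The training sample $D=(x_1,\dots,x_n)$, a nonempty validation sample of at most $n$ vectors, and a test vector $x_*$ all lie in the unit ball of $\mathbb R^p$. Put $\phi(t)=\log(1+e^{-t})$ and $\sigma(t)=1/(1+e^{-t})$. For a nonempty subsample $S$, let

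$$\theta_\lambda(S)=\arg\min_\theta\ \frac1{|S|}\sum_{i\in S}\phi(x_i^\top\theta)+\frac\lambda2\|\theta\|^2. \tag{1}$$

The score $V(\theta)$ is the mean of $\phi(x^\top\theta)$ over the validation sample. The output is $f(\theta)=\sigma(x_*^\top\theta)$.

Given a menu $\lambda_1<\dots<\lambda_K$, let $F(S)$ be the output of the candidate $\theta_{\lambda_h}(S)$ of least score, with ties resolved by index. The effect of deleting $G$ is

$$\Delta_G=F(D\setminus G)-F(D). \tag{2}$$

Let $\omega_S(\tau)$ be the largest output difference between candidates whose scores on $S$ are within $\tau$ of the least. The target (2) and this spread are those of Anonymous (2027).

The training sample is partitioned into known *sources*, which may be single records. A query names $q\ge1$ sources whose union is $G\ne D$. All input numbers are rationals with at most $\ell$ bits, where $\ell\ge\log_2n$. Fix rationals $\alpha>0$, $\beta\ge0$, and $0\le\gamma<1$. An instance has *type* $(\alpha,\beta,\gamma)$ if

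$$n^{-\alpha}\le\lambda_h\le1\ \text{ for all }h,\qquad K\le n^\beta,\qquad\text{every source has at most }n^\gamma\text{ records}. \tag{3}$$

A *scheme* preprocesses the instance in time $(np\ell)^{O(1)}$. It then answers a query with random access to the data and to everything it stored. It *certifies at precision $\tau$* if it returns an interval $I_G$ with

$$\Delta_G\in I_G,\qquad \operatorname{diam}I_G\le\omega_D(\tau)+\omega_{D\setminus G}(\tau)+\tau. \tag{4}$$

This requirement never forces a scheme to resolve an exact tie. A randomized scheme must succeed with probability at least $2/3$ on each query. The notation $\widetilde O$ hides a factor $(pq\ell)^{O(1)}$.

We use the randomized form of SETH (Impagliazzo & Paturi, 2001): for every $\epsilon>0$, there is a clause width for which CNF satisfiability on $N$ variables has no bounded-error algorithm with running time $O(2^{(1-\epsilon)N})$.

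**Theorem 1 (The query exponent).** *For instances of type $(\alpha,\beta,\gamma)$, put*

$$\kappa=\min\{\beta,\alpha/2\},\qquad Q=\kappa+\mathbf 1\{\alpha+\gamma\ge1\}.$$

*(a) For every constant $d>0$, a deterministic scheme certifies at precision $n^{-d}$ in query time $\widetilde O(n^Q)$.*

*Now assume SETH and let $0<\delta<Q$. No scheme, even a randomized one, performs any of the following tasks in query time $\widetilde O(n^{Q-\delta})$.*

*(b) Certifying at precision $n^{-3}$.*

*(c) If $\beta>0$, distinguishing $|\Delta_G|\le0.01$ from $|\Delta_G|\ge0.99$, given that $\omega(n^{-3})\le n^{-3}$ before and after deletion.*

*(d) If $\alpha\ge1$, making the same distinction, given that $\omega(0.01)\le0.02$ before and after deletion.*

The hard instances have $p$, $q$, and $\ell$ polylogarithmic in $n$, and a single validation record. The case $\beta=0$ is attribution for a fixed configuration. Part (d) shows that, for weak regularization, the cost does not come from near-ties between disagreeing candidates.

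## 3 CERTIFICATES FROM A REDUCED MENU

### 3.1 A COMPLEX NEIGHBORHOOD OF EACH FIT

Both upper bounds rest on one perturbation estimate, which does not involve the dimension.

**Lemma 2 (Holomorphic dependence).** *Let $\nu_0>0$, and let $\theta_0$ minimize $\sum_{i\in S}\phi(x_i^\top\theta)+\nu_0\|\theta\|^2/2$. On the set of complex $(\nu,\pi)$ satisfying*

$$|\nu-\nu_0|\,(1+\|\theta_0\|)+\sum_{i\in S}|\pi_i-1|<\frac{\nu_0}{20}, \tag{5}$$

*the equation $\sum_{i\in S}\pi_i\phi'(x_i^\top\theta)x_i+\nu\theta=0$ has a holomorphic solution $\theta(\nu,\pi)$ that is real for real arguments. The functions $V(\theta(\nu,\pi))$ and $f(\theta(\nu,\pi))$ are holomorphic and differ from $V(\theta_0)$ and $f(\theta_0)$ by at most one.*

For real arguments with $\pi\ge0$, this solution is the weighted fit. Appendix A proves the lemma by a contraction argument in the Hessian norm.

### 3.2 INTERPOLATING THE MENU

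Stationarity in (1) shows that $\lambda\|\theta_\lambda\|^2$ is an average of numbers $t\sigma(-t)\le1$. Hence

$$\|\theta_\lambda(S)\|\le\lambda^{-1/2}. \tag{6}$$

By Lemma 2, scores and outputs are then holomorphic within distance $\lambda^{3/2}/40$ of every $\lambda\in(0,1]$.

**Theorem 3 (Menu reduction).** *For a menu in $(0,1]$ and $0<\tau<1$, put $K_0=\min\{K,\lambda_1^{-1/2}\}$. One can precompute $O(K_0\log(2/\tau))$ nodes in $[\lambda_1,2]$, depending only on the menu and $\tau$, with the following property. For every nonempty $S$, the scores and outputs at the nodes, given to accuracy $\tau^2/1024$, determine an interval that contains $F(S)$ and has width at most $\omega_S(\tau)+\tau/2$. The interval is computed in time $K_0\operatorname{poly}(\ell,\log K,\log(2/\tau))$.*

The procedure does not enumerate the menu. Refitting at every node costs $\widetilde O(nK_0)$ at inverse-polynomial precision, whatever the size of the deletion.

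### 3.3 TABULATING SMALL SOURCES

Below the threshold $n\lambda$, the refits at the nodes can also be avoided.

**Theorem 4 (Queries without refitting).** *Suppose $\epsilon_0=1-\alpha-\gamma>0$, and fix $d>0$. For each node $\lambda\in[n^{-\alpha},2]$, one can build a table in polynomial time with the following property. For every query with $q\le n^{\epsilon_0/4}$, the score and output of $\theta_\lambda(D\setminus G)$ are obtained to accuracy $n^{-d}$ by adding $(q+1)^{O(1)}$ table entries of $O(\log n)$ bits.*

The table holds the interactions among a bounded number of sources. Appendix B proves Theorems 3 and 4 and deduces Theorem 1(a).

## 4 COMPUTATIONAL LIMITS FOR ARBITRARY ALGORITHMS

### 4.1 ONE QUERY SEARCHES MANY ASSIGNMENTS

Split the variables of a formula into sets $X$, $Y$, and $Z$. The menu will enumerate assignments to $X$, the training records will list assignments to $Y$, and the deletion will specify an assignment to $Z$. An assignment to $Z$ *extends* if it is part of a satisfying assignment.

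**Theorem 5 (Deletion queries decide satisfiability).** *Fix a type with $\beta>0$ and a rational $\eta\in(0,1/4)$. Let $n=2^L$ be sufficiently large. Consider a CNF formula of length $L^{O(1)}$ with*

$$|X|\le(1-4\eta)\kappa L,\qquad |Y|\le(1-\eta)L,$$

*where $Y$ is empty if $\alpha+\gamma<1$. In time $(n+n^\beta)L^{O(1)}$, one can construct an instance of this type with $p,\ell\le L^{O(1)}$. For each assignment $z$ to $Z$, one can compute in time $L^{O(1)}$ a query $G(z)$ with the following property.*

*On $D\setminus G(z)$, every candidate with score within $n^{-3}$ of the least has output at least $1-n^{-3}$ if $z$ extends, and at most $n^{-3}$ otherwise. On $D$, one of these two conclusions holds, and which one is known in advance.*

The main difficulty is to fit almost $\lambda^{-1/2}$ assignments on one path with features in the unit ball. We arrange the coordinates in levels of decreasing scale. Each level expands $w$ cells of its input into $w$ full sweeps of its output. This requires gate values accurate to about $w^{-2}$.

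Shrinking the scale by $w^2$ per level would produce only about $\lambda^{-1/4}$ assignments. Instead, we keep every gate bounded away from zero and constrain it from below. A gate error then changes the ridge penalty to first order, so a scale ratio of about $w$ suffices.

With this ratio, errors can grow from level to level, and the construction does not say which strength displays which assignment. An intermediate-value argument shows that every assignment is still displayed somewhere. Appendices C and D give the complete proof.

### 4.2 FIXED CONFIGURATIONS AND LARGE VALIDATION GAPS

**Proposition 6 (Two variants).** *Suppose $\alpha+\gamma\ge1$. Theorem 5 also holds in the following cases, with its last paragraph replaced as indicated.*

*(a) For $\beta=0$: the quantity $F(D\setminus G(z))-1/2$ is $\Omega(1/n)$ if $z$ extends and $O(n^{-4})$ otherwise.*

*(b) For $\alpha\ge1$ and $\beta\ge0$: we have $F(D)=1-o(1)$, and $F(D\setminus G(z))$ is $1-o(1)$ if $z$ extends and $o(1)$ otherwise. On both samples, $\omega(0.01)\le0.02$.*

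In each construction, a query can search about $n^Q$ assignments. We choose $n$ to be a small power of the total number of assignments, so that polynomial preprocessing is negligible. A query time of $n^{Q-\delta}$ then contradicts SETH. Appendix E gives the calculation.

The case $\alpha+\gamma<1$ isolates reselection. There the construction deletes only $L^{O(1)}$ records. By strong convexity, each candidate moves by at most $2|G|/(n\lambda_1)=o(1)$. Every fixed-configuration effect therefore tends to zero, while the selected effect is hard to approximate within a constant.

## 5 RELATED WORK AND SCOPE

Influence functions and their higher-order extensions approximate deletions within one configuration (Koh & Liang, 2017; Giordano et al., 2019). Theorem 4 is a finite-difference version of that idea. Suriyakumar & Wilson (2022) show that tuning can invalidate existing approximate unlearning methods. Anonymous (2027) introduces the selected-output certificate, and the last step in the proof of Theorem 3 is that paper's enclosure argument.

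Shibagaki et al. (2015) and Ndiaye et al. (2019) construct regularization grids with validation guarantees. Dong et al. (2025) obtain polylogarithmic dependence on accuracy when the path is assumed analytic, with constants that depend on its region of analyticity. Lemma 2 quantifies that region for logistic regression. It is a complex form of the Hessian stability used by Bach (2010) and, for Newton path following, by Marteau-Ferey et al. (2019).

Regularization paths can have exponentially many pieces (Gärtner et al., 2012; Mairal & Yu, 2012). Sugishita & Carvalho (2025) encode Boolean assignments in the digits of one bilevel variable, using geometrically weighted objectives. Sharma (2026) proves NP-completeness of a validation problem for the scalar Lasso parameter. These are the closest hardness results we know. They do not give polynomial query exponents or address preprocessing. Backurs et al. (2017) prove SETH lower bounds for training kernel methods and neural networks.

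Several devices in our reduction are established. Splitting a formula and listing partial assignments is due to Williams (2005). Uneven splits that defeat polynomial preprocessing appear in Abboud & Vassilevska Williams (2014). Energies with geometrically weakened layers imitate feedforward networks in Xie & Seung (2003), and composed sawtooth maps appear in Telgarsky (2016). The contribution here is the matching exponent, and in particular a logistic construction whose loss of scale is small enough to attain it.

The lower bounds are conditional and worst-case. Their instances contain repeated records and zero padding, and they do not rule out savings on ordinary data. We determine the exponent of $n$, not the dependence on $p$ or $q$. In particular, the theorem does not fix the exact cost of deleting polynomially many unrelated records below the threshold $n\lambda$. The degree of the preprocessing polynomial in Theorem 4 grows as $\alpha+\gamma$ approaches one. We report no experiments and make no claim about practical latency.

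## REFERENCES

Amir Abboud and Virginia Vassilevska Williams. Popular conjectures imply strong lower bounds for dynamic problems. In *FOCS*, 2014.

Anonymous. Certified data attribution after model reselection. Submission to *ICLR*, 2027.

Francis Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 2010.

Arturs Backurs, Piotr Indyk, and Ludwig Schmidt. On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. In *NeurIPS*, 2017.

Qiran Dong, Paul Grigas, and Vishal Gupta. Beyond discretization: Learning the optimal solution path. In *AISTATS*, 2025.

Bernd Gärtner, Martin Jaggi, and Clément Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3(1), 2012.

Ryan Giordano, Michael I. Jordan, and Tamara Broderick. A higher-order Swiss Army infinitesimal jackknife. arXiv:1907.12116, 2019.

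Martin Grötschel, László Lovász, and Alexander Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Russell Impagliazzo and Ramamohan Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2), 2001.

Pang Wei Koh and Percy Liang. Understanding black-box predictions via influence functions. In *ICML*, 2017.

Julien Mairal and Bin Yu. Complexity analysis of the Lasso regularization path. In *ICML*, 2012.

Ulysse Marteau-Ferey, Francis Bach, and Alessandro Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. In *NeurIPS*, 2019.

Eugene Ndiaye, Tam Le, Olivier Fercoq, Joseph Salmon, and Ichiro Takeuchi. Safe grid search with optimal complexity. In *ICML*, 2019.

Dravyansh Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

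Atsushi Shibagaki, Yoshiki Suzuki, Masayuki Karasuyama, and Ichiro Takeuchi. Regularization path of cross-validation error lower bounds. In *NeurIPS*, 2015.

Nagisa Sugishita and Margarida Carvalho. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126, 2025.

Vinith M. Suriyakumar and Ashia C. Wilson. Algorithms that approximate data removal: New results and limitations. In *NeurIPS*, 2022.

Matus Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

Ryan Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.

Xiaohui Xie and H. Sebastian Seung. Equivalence of backpropagation and contrastive Hebbian learning in a layered network. *Neural Computation*, 15(2), 2003.

## A PROOF OF THE PERTURBATION LEMMA

*Proof of Lemma 2.* The loss $\phi$ is holomorphic on the strip $|\operatorname{Im}t|<3$, and $\phi''(t)=1/(4\cosh^2(t/2))$. For real $t$ and complex $|z|\le1/10$,

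$$\frac{\phi''(t+z)}{\phi''(t)}=\big(\cosh(z/2)+\tanh(t/2)\sinh(z/2)\big)^{-2}.$$

The expression in parentheses is within $e^{1/20}-1<0.052$ of one. Therefore

$$\left|\frac{\phi''(t+z)}{\phi''(t)}-1\right|\le\frac18,\qquad|\phi''(t+z)|\le1,\qquad|\phi'(t+z)|\le2. \tag{7}$$

Let $H=\sum_i\phi''(x_i^\top\theta_0)x_ix_i^\top+\nu_0I$, and put $\|e\|_H=\|H^{1/2}e\|$ for $e\in\mathbb C^p$. On the ball $\mathcal B=\{\|e\|_H\le\sqrt{\nu_0}/10\}$ we have $\|e\|\le1/10$. Thus (7) applies with $t=x_i^\top\theta_0$ and $z=x_i^\top e$.

Write $\Psi(\theta)$ for the left side of the equation in the lemma, and set $T(e)=e-H^{-1}\Psi(\theta_0+e)$. The real vectors $\xi_i=\phi''(x_i^\top\theta_0)^{1/2}H^{-1/2}x_i$ satisfy $\sum_i\xi_i\xi_i^\top\preceq I$. By Cauchy–Schwarz, $\|\sum_ic_i\xi_i\xi_i^\top\|\le\max_i|c_i|$ for complex $c_i$. On $\mathcal B$, the derivative of $T$ consequently has $H$-operator norm at most

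$$\frac18+\frac{\sum_i|\pi_i-1|+|\nu-\nu_0|}{\nu_0}\le\frac12.$$

Stationarity of $\theta_0$, the bound $|\phi'|\le1$ on the real line, and (5) give

$$\|T(0)\|_H\le\frac{\sum_i|\pi_i-1|+|\nu-\nu_0|\,\|\theta_0\|}{\sqrt{\nu_0}}<\frac{\sqrt{\nu_0}}{20}.$$

Hence $T$ is a contraction of $\mathcal B$ into itself. Its iterates from zero are holomorphic in $(\nu,\pi)$, are real for real arguments, and converge uniformly. Adding $\theta_0$ to their limit gives the solution. Since $\sigma'=\phi''$, (7) shows that $V$ and $f$ change by at most $1/5$. □

## B PROOFS OF THE UPPER BOUNDS

### B.1 MENU REDUCTION

*Proof of Theorem 3.* Cover the menu greedily by intervals, called patches. If $\lambda$ is the smallest uncovered menu value, put $R=\lambda^{3/2}/40$. Start a patch at $\lambda$ whose length is a power of two in $[R/8,R/4]$.

The next left endpoint $\lambda'$ exceeds $\lambda(1+\sqrt\lambda/320)$. Since $1-(1+x)^{-1/2}\ge x/4$ on $[0,1]$,

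$$\lambda^{-1/2}-(\lambda')^{-1/2}\ge\frac1{1280}.$$

Each patch contains a new menu value, so there are $O(K_0)$ patches. Place $J=\lceil\log_2(16/\tau)\rceil$ equally spaced nodes in each, including its endpoints.

Apply Lemma 2 with $\nu_0=|S|\lambda$ and $\pi_i=1$. By (6), the score and output are holomorphic on the disc of radius $R$ about $\lambda$, and they stay within one of their central values. On the patch, Cauchy's estimate bounds their $J$th derivatives by $J!(2/R)^J$. Interpolation from exact node values therefore has error at most $(2/R)^J(R/4)^J=2^{-J}$.

For equally spaced nodes, the $j$th Lagrange polynomial is bounded on the patch by $\binom{J-1}{j}$. Node errors of at most $\tau^2/1024\le4^{-J}$ thus add at most $2^{-J}$. We obtain rational polynomials $\widetilde V$ and $\widetilde f$ that are accurate to $\tau/8$ throughout the patch.

Keep the menu values whose $\widetilde V$ is within $\tau/4$ of its minimum over the whole menu. The selected candidate is kept, and every kept candidate has true score within $\tau/2$ of the least. Return the hull of their values of $\widetilde f$, enlarged by $\tau/8$ on each side. It contains $F(S)$ and has width at most $\omega_S(\tau)+\tau/2$.

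It remains to compute this hull without scanning the menu. On a patch, let $\Pi$ be the product of $\widetilde V'$ and $\widetilde f'$, omitting any factor that vanishes identically. Recursively halve the sorted list of menu values in the patch. Stop when a block is a singleton or its convex hull contains no root of $\Pi$. Sturm's theorem decides the latter condition in polynomial time.

The hulls at one recursion depth are disjoint, so at most $2J$ blocks are split at that depth. This leaves $O(J\log(2K))$ blocks, on each of which both polynomials are monotone. The minimum of $\widetilde V$ is attained at a block endpoint. The kept values in a block form a prefix or a suffix, found by binary search. The extremes of $\widetilde f$ on that part occur at its endpoints. □

### B.2 SOURCE TABLES

We use the ellipsoid method (Grötschel et al., 1988). It minimizes a convex function on a ball in $\mathbb R^p$ to additive error $\epsilon$, with a number of approximate evaluations and further operations polynomial in $p$ and in the encoding lengths of the radius and $\epsilon$. The radius is supplied by (6). Strong convexity converts objective error to parameter error, and $V$ and $f$ are 1-Lipschitz. One score and output can thus be computed to accuracy $n^{-O(1)}$ in time $n(p\ell)^{O(1)}$.

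*Proof of Theorem 4.* We may assume that $n$ is large. For a set $U$ of sources, let $\psi(U)$ be the score at $\lambda$ after their deletion. The output is treated identically. Define

$$\widehat\psi(T)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\psi(U),\qquad\text{so that}\qquad\psi(U)=\sum_{T\subseteq U}\widehat\psi(T). \tag{8}$$

Consider queried sources $G_1,\dots,G_q$. For $z\in\mathbb C^q$, give the records of $G_j$ weight $1-z_j$, give all other records weight one, and put $\nu=\lambda(n-\sum_jz_j|G_j|)$. Boolean $z$ reproduces (1) on the corresponding retained sample.

Apply Lemma 2 at the full-data fit, with $\nu_0=n\lambda$. By (6), $\lambda(1+\|\theta_0\|)+1<5$. Condition (5) therefore holds on the polydisc of radius $R=n^{\epsilon_0}/(100q)$, and $R>2$.

For nonempty $T$ contained in the query, $\widehat\psi(T)$ is the integral over $[0,1]^T$ of the mixed derivative in the coordinates of $T$. Cauchy's estimate gives $|\widehat\psi(T)|\le(2/R)^{|T|}$. Also $2q/R\le200n^{-\epsilon_0/2}\le n^{-\epsilon_0/3}$. Discarding the terms of (8) with $|T|>k_0$ causes error at most

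$$\sum_{j>k_0}(2q/R)^j\le2n^{-\epsilon_0(k_0+1)/3}.$$

A constant $k_0$ makes this at most $n^{-d}/2$.

The coefficient $\widehat\psi(T)$ does not depend on the query. Tabulate it for all $|T|\le k_0$ to accuracy $n^{-d}/(2(n+1)^{k_0})$, using polynomially many fits. A query adds at most $(q+1)^{k_0}$ entries. □

*Proof of Theorem 1(a).* Take $\tau=n^{-d}$ in Theorem 3, and note that $K_0\le n^\kappa$. Compute the interval for $F(D)$ during preprocessing. Subtracting it from the interval for $F(D\setminus G)$ gives (4).

Refitting at all nodes takes time $\widetilde O(n^{1+\kappa})$, which settles the case $\alpha+\gamma\ge1$. Suppose $\alpha+\gamma<1$. If $q\le n^{\epsilon_0/4}$, Theorem 4 with exponent $2d+1$ supplies all node values in time $\widetilde O(n^\kappa)$. Otherwise $n\le q^{4/\epsilon_0}$, and refitting already takes time $\widetilde O(n^\kappa)$. □

## C NETWORKS INSIDE A REGULARIZATION PATH

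### C.1 PARAMETERS AND NETWORKS

Asymptotic statements refer to $n=2^L\to\infty$, with the type and $\eta$ fixed. Let $P$ be an integer with $L\le P\le L^{O(1)}$, and set

$$r=\lceil(3/\eta)\log_2P\rceil,\qquad w=2^r,\qquad\rho=wP^3,\qquad\zeta=(wP)^{-2}.$$

Then $\rho\le L^{O(1)}$ and $\rho\le w^{1+\eta}$. Let $k\ge0$ be an integer such that

$$B:=\rho^{k+6}\le n^{(1-\eta)\alpha/2}. \tag{9}$$

A *network* has a real input $t_0$, levels $1,\dots,k+1$ with at most $P$ gates each, and a list of *readout forms*. A gate $g$ has a value $u_g$ and at most $\rho$ *pieces*. These are affine forms in $t_0$ and the gate values of earlier levels. The *target* $\bar u_g$ is the maximum of the pieces. Readout forms are affine in $t_0$ and all gate values. The coefficients of each form, including its constant term, have $\ell_1$ norm $O(w^2+P)$.

Values are *accurate through level $j$* if $|t_0|\le3$ and

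$$0\le u_g-\bar u_g\le\zeta\qquad\text{for every gate of level at most }j.$$

Targets are always computed from the actual earlier values. The network is *admissible* if two conditions hold:

- Accuracy through level $j-1$ implies $1\le\bar u_g\le12$ at level $j$.
- Accuracy through level $k+1$ implies that every readout form is at most one.

### C.2 THE TRAINING SAMPLE

For $\mu>0$, consider

$$\Phi_0(a,b)=\phi(a)+2\phi(b)+\tfrac\mu2(a^2+b^2).$$

Its minimizer satisfies $\mu a=\sigma(-a)$ and $\mu b=2\sigma(-b)$. Hence $0<a<b<2a$ and

$$\frac ab=\frac{1+e^b}{2(1+e^a)}.$$

As $\mu\to\infty$, both coordinates vanish and $a/b\to1/2$. As $\mu\to0$, we have $a\to\infty$, while the display and $a/b<1$ keep $b-a$ bounded. Thus $a/b\to1$. Fix rational constants $\mu_1<\mu_2$ such that $10a/b-15/2$ exceeds $2$ at $\mu_1$ and is below $-2$ at $\mu_2$. For every $\mu$, it lies in $(-5/2,5/2)$.

Define

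$$M=\left\lceil\frac{n^{1-\alpha}B^2}{\mu_1}\right\rceil,\qquad\lambda_0=\frac{\mu_1M}{nB^2},\qquad\Lambda=\left[\lambda_0,\frac{2\mu_2}{\mu_1}\lambda_0\right]. \tag{10}$$

Then $M=O(n^{1-\eta\alpha}+1)$, and $\Lambda\subseteq[n^{-\alpha},1]$ for large $n$.

The parameter $\theta$ has two driver coordinates, one coordinate per gate, and one readout coordinate. Write the drivers as $Ba$ and $Bb$. When $b>0$, define the network values by

$$t_0=10\,\frac ab-\frac{15}2,\qquad\theta_g=Bb\,\rho^{-j}u_g\quad(g\text{ at level }j),\qquad\theta_{\rm out}=Bb\,\rho^{-k-2}v. \tag{11}$$

For an affine form $E$ in $(t_0,u,v)$, the quantity $\rho^2bE$ is linear in $\theta$. Let $x[E]$ be its coefficient vector. If $E$ has coefficient norm $O(w^2+P)$, then

$$\|x[E]\|=O\big((w^2+P)\rho^{k+4}/B\big)=o(1).$$

Call $x^\top\theta$ the *margin* of $x$. The records of a network are:

- $M$ records with margin $a$ and $2M$ records with margin $b$.
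- $\lceil M\rho^{1-2j}\rceil$ copies of $x[u_g-A]$ for each piece $A$ of each gate $g$ at level $j$.
- $m$ copies of $x[v-A]$ for each readout form $A$, where $m\in\{1,\rho^7\}$.

All lie in the unit ball. The first two groups contain $ML^{O(1)}=o(n)$ records.

**Lemma 7 (Realization).** *There is an absolute constant $c\in(0,1)$ such that the following holds for large $n$. Let $S$ consist of the records of an admissible network and some zero vectors, with $n/2\le|S|\le n$. For $\lambda\in\Lambda$, the fit $\theta_\lambda(S)$ has these properties.*

*(i) We have $c\le b\le1/c$ and $0\le v\le2$, and the values are accurate through level $k+1$. As $\lambda$ runs through $\Lambda$, the input $t_0$ takes every value in $[-1,1]$.*

*(ii) If every readout form is at most $-1/8$, then $v\le n^{-4}$.*

*(iii) If some readout form is at least $1/8$, then $v\ge1/n$. If also $\alpha\ge1$ and $m=\rho^7$, then $v\ge1/8$.*

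*Proof.* Put $\mu=|S|\lambda B^2/M$. As $\lambda$ runs through $\Lambda$, the range of $\mu$ contains $[\mu_1,\mu_2]$ and lies in $[\mu_1/2,2\mu_2]$. Multiply (1) by $|S|/M$ and drop the constant loss of the zero records. The objective becomes

$$\Phi=\Phi_0(a,b)+\frac\mu{2B^2}\Big(\sum_g\theta_g^2+\theta_{\rm out}^2\Big)+\frac1M\sum_{\text{gate and readout records}}\phi(x^\top\theta). \tag{12}$$

Choose $c$ so that the minimizer of $\Phi_0$ has $2c\le b\le1/(2c)$ for all $\mu\in[\mu_1/2,2\mu_2]$.

*Completions.* Suppose that $c\le b\le1/c$ and that the values are accurate through level $j-1$. Their *completion* successively sets each gate of level at least $j$ to $\bar u_g+\zeta/P^2$, and then sets $v=2$. By admissibility, all these values are at most $13$.

Every record of level at least $j$, and every readout record, then has margin at least $c\rho^2\zeta/P^2=cP^2$. Their total loss is at most $ne^{-cL^2}$, which is smaller than every fixed inverse power of $n$.

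*Drivers.* Compare the fit with the completion of the minimizer of $\Phi_0$. The other terms of (12) are nonnegative, so the fitted drivers satisfy

$$\Phi_0(a,b)\le\min\Phi_0+O(P/\rho^2).$$

By strong convexity, they are within $o(1)$ of that minimizer, uniformly on $\Lambda$. Hence $c\le b\le1/c$ and $|t_0|\le3$. Moreover, $t_0>1$ at $\mu_1$ and $t_0<-1$ at $\mu_2$. The fit is continuous in $\lambda$, which gives the claim about the range of $t_0$.

*Gates.* Suppose the fit is accurate through level $j-1$. Compare it with the completion of its own values through that level. The drivers and earlier levels contribute equally to both objectives, and the targets at level $j$ agree. Cancel the equal terms, discard the fit's nonnegative terms beyond level $j$, and multiply by $2\rho^{2j}/(\mu b^2)=O(n^\alpha)$. With $g$ ranging over level $j$, we obtain

$$\begin{aligned}\sum_gu_g^2+\frac{2\rho}{\mu b^2}\sum_g\sum_{A\text{ piece of }g}\phi\big(\rho^2b(u_g-A)\big)&\le\sum_g\Big(\bar u_g+\frac\zeta{P^2}\Big)^2+O\Big(\frac P{\rho^2}\Big)+O\big(n^{1+\alpha}e^{-cL^2}\big)\\&\le\sum_g\bar u_g^2+\zeta.\end{aligned} \tag{13}$$

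For the second inequality, expanding the squares adds at most $25\zeta/P$, and $P/\rho^2=\zeta/P^3$.

The right side of (13) is at most $144P+1=o(\rho)$. Each loss on the left is therefore below $\phi(0)$, so each margin is positive. Thus $u_g>\bar u_g\ge1$ for every gate at this level. Using (13) again gives $u_g^2-\bar u_g^2\le\zeta$, and hence $u_g-\bar u_g\le\zeta/2$. This completes the induction.

*Readout.* Stationarity in $v$ gives

$$v=\Gamma\sum_{A\text{ readout}}\sigma\big(\rho^2b(A-v)\big),\qquad\Gamma=\frac{m\rho^{2k+6}}{\mu bM}.$$

Here $2/n\le\Gamma\le n^{O(1)}$, and in particular $v\ge0$.

If $A-v\le-1/8$ for every readout form, then $v\le\Gamma ne^{-c\rho^2/8}\le n^{-4}$. This proves (ii). It also excludes $v>2$, since every readout form is at most one.

If some $A\ge1/8$, then either $v\ge1/8$ or the corresponding summand is at least $1/2$. Thus $v\ge\min\{1/8,\Gamma/2\}\ge1/n$. If $\alpha\ge1$, then $M=O(\rho^{2k+12})$, so $m=\rho^7$ gives $\Gamma=\Omega(\rho)$ and $v\ge1/8$. □

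### C.3 ENUMERATING SIGN VECTORS

We now specify levels $1,\dots,k$. Label the $w$ cells

$$\left[-1+\frac{2i}w,\ -1+\frac{2i+1}w\right],\qquad0\le i<w,$$

bijectively by $\{-1,1\}^r$. Define continuous piecewise-linear functions $\psi_0,\dots,\psi_r$ on $[-3,3]$ as follows. On each cell, $\psi_0$ rises linearly from $-2$ to $2$, and $(\psi_1,\dots,\psi_r)$ equals the label. Interpolate linearly between cells, and extend constantly beyond the first and last cells. All breakpoints lie in $w^{-1}\mathbb Z$, and each slope changes by at most $8w$ there.

Let $\chi$ be the piecewise-linear interpolant of $2+t^2$ on $[-3,3]$ at the same grid. Its slope increases by $2/w$ at every interior grid point. Consequently $\chi$ and

$$\chi_i=\chi+\frac{\psi_i}{4w^2},\qquad0\le i\le r,$$

are convex. Each is a maximum of $6w$ affine functions on $[-3,3]$, with bounded coefficients, and takes values in $[1,12]$.

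Level $j$ has a gate $u_j$ with target $\chi(t_{j-1})$, and gates $u_{j,i}$ with targets $\chi_i(t_{j-1})$. Define the linear forms

$$t_j=4w^2(u_{j,0}-u_j),\qquad y_{j,i}=4w^2(u_{j,i}-u_j)\quad(1\le i\le r).$$

By induction on $j$, accuracy implies

$$|t_j-\psi_0(t_{j-1})|\le4P^{-2},\qquad|y_{j,i}-\psi_i(t_{j-1})|\le4P^{-2}, \tag{14}$$

and hence $|t_j|\le3$ and $|y_{j,i}|\le1+4P^{-2}$. These levels therefore meet the admissibility condition. They have $r+2\le P$ gates each, and their pieces have coefficient norm $O(w^2)$.

**Lemma 8 (Every sign vector is displayed).** *In Lemma 7, suppose the first $k$ levels are as above and the menu consists of $B$ equally spaced values spanning $\Lambda$. For every $s\in\{-1,1\}^{kr}$, some menu candidate has $\|y-s\|_\infty\le5P^{-2}$.*

*Proof.* If the image of a compact interval under a continuous real function contains a compact interval $I$, then some compact subinterval has image exactly $I$. Start with $\Lambda_0=\Lambda$, on which $t_0$ covers $[-1,1]$.

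Suppose $t_{j-1}$ covers $[-1,1]$ on $\Lambda_{j-1}$. Choose a subinterval $\Lambda_j$ that it maps onto the cell labeled by the $j$th block of $s$. On $\Lambda_j$, the function $\psi_0(t_{j-1})$ takes both values $\pm2$. By (14) and continuity, $t_j$ covers $[-1,1]$ there. The intervals are nested, so every $\lambda\in\Lambda_k$ has $\|y-s\|_\infty\le4P^{-2}$.

Let $\lambda'$ be the menu value nearest to such a $\lambda$. The gradient of the $\lambda'$ objective at $\theta_\lambda$ is $(\lambda'-\lambda)\theta_\lambda$, and $\|\theta_\lambda\|=O(B)$ by Lemma 7. Strong convexity gives

$$\|\theta_{\lambda'}-\theta_\lambda\|\le\frac{|\lambda'-\lambda|}{\lambda'}\|\theta_\lambda\|=O(1).$$

By (11), each gate value through level $k$ changes by $O(\rho^k/B)=O(\rho^{-6})$. Each coordinate of $y$ changes by $O(w^2\rho^{-6})$, which is at most $P^{-2}$. □

## D PROOFS OF THE REDUCTIONS

### D.1 PROOF OF THEOREM 5

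Let $P$ be $L+1$ plus the length of the formula. Take the largest $k$ with $B=\rho^{k+6}\le n^{(1-\eta)\kappa}$. Then (9) holds, and the menu of Lemma 8 has at most $n^\beta$ values. For large $n$,

$$kr\ge\frac{(1-\eta)\kappa L-7\log_2\rho}{1+\eta}\ge(1-3\eta)\kappa L\ge|X|+1.$$

Assign one coordinate of $y$ to each variable in $X$, and reserve another as a flag $y_*$. The *value* of a literal is $y_i$ if it is positive and $-y_i$ if it is negated.

Every candidate defines a *rounded assignment* to $X$, in which a variable is true exactly when $y_i>0$. A literal that is false under this assignment has value at most zero. Conversely, Lemma 8 supplies a candidate that *displays* any prescribed assignment and flag, with error at most $5P^{-2}$ in each coordinate.

Below we define level $k+1$, the readout forms, and a quantity $W$ that is linear in $\theta$. In both cases the network has $o(n)$ records, and we pad with zero vectors to obtain $n$. Records are singleton sources unless stated otherwise. Each query leaves the records of another admissible network together with the padding. Lemmas 7 and 8 therefore apply before and after deletion.

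The test vector is $x[y_*]$, so the output is $\sigma(\rho^2by_*)$. The single validation vector has margin $W$. It is of the form $\rho^{-2}x[E]$ and lies in the unit ball. We will have $|W|=O(1)$ for every candidate. On such a range, $\phi'$ is negative and bounded away from zero. A candidate with score within $n^{-3}$ of the least, called *near-optimal*, thus has $W$ within $O(n^{-3})$ of the maximum.

Since $e^{-c\rho^2/4}\le n^{-3}$, it suffices to prove that every near-optimal candidate satisfies

$$by_*\ge c/4\ \text{ if }z\text{ extends},\qquad by_*\le-c/4\ \text{ otherwise}. \tag{15}$$

**Case $\alpha+\gamma<1$.** For each clause $C$, level $k+1$ has a gate $u_C$ with the following pieces: the constant $1$, the form $1-y_*$, and one plus the value of each $X$-literal of $C$. Its readout form is

$$A_C=\tfrac32-u_C,$$

with $m=1$. Add one more gate and readout form for an empty clause. This network is admissible.

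The query $G(z)$ deletes the readout records of the empty clause and of all clauses satisfied by $z$. Put

$$W=b\,(n^{-2}y_*-v).$$

Suppose $z$ extends. Display a satisfying extension with flag $+1$. Every retained readout form is then at most $-1/8$, so $v\le n^{-4}$ and $W\ge cn^{-2}/2$. Since $v\ge0$, every near-optimal candidate has $by_*\ge n^2W\ge c/4$.

Suppose $z$ does not extend. A candidate displaying flag $-1$ has all readout forms at most $-1/8$, so its $W$ is at least $-O(n^{-2})$. Now take any candidate with $y_*\ge-1/4$. Its rounded assignment, together with $z$, falsifies some clause $C$ of the formula. The readout record of $C$ is retained, and $u_C\le5/4+\zeta$. Hence $A_C\ge1/8$, which gives $v\ge1/n$ and $W\le-c/(2n)$. This candidate is not near-optimal, and (15) follows.

On $D$, the last argument applies with the empty clause as $C$. The baseline therefore satisfies the conclusion with output near zero.

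**Case $\alpha+\gamma\ge1$.** Now the pieces of $u_C$ are the constants $1$ and $2$, and one plus the value of each $X$-literal of $C$. For each assignment $e$ to $Y$, take the readout form

$$A_e=\frac12-(1-y_*)-\sum_{C\text{ not satisfied by }e}(2-u_C), \tag{16}$$

with $m=\rho^7$. There are at most $\rho^7n^{1-\eta}=o(n)$ readout records. Under accuracy, each of the at most $P+1$ subtracted terms is at least $-5P^{-2}$. The network is therefore admissible, and it remains so when pieces $2$ are removed.

The query $G(z)$ removes the piece $2$ from every clause that $z$ does not satisfy. By (10), the number of copies of one such record is

$$\lceil M\rho^{-2k-1}\rceil=O(n^{1-\alpha}\rho^{11}+1)=O(n^\gamma\rho^{11}).$$

Group these copies into $O(\rho^{11})$ sources of size at most $n^\gamma$. The query also deletes one padding record, so that it is never empty. It names $L^{O(1)}$ sources. Put

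$$W=b\,(v-n^{-2}y_*).$$

Suppose $z$ extends, with $Y$-part $e$. Display the $X$-part with flag $+1$. Every clause in the sum (16) is satisfied by that part or has kept its piece $2$. Thus $A_e\ge1/2-O(1/P)$, which gives $v\ge1/n$ and $W\ge c/(2n)$. In contrast, a candidate with $y_*\le1/4$ has every readout form at most $-1/4+O(1/P)\le-1/8$. Its $W$ is $O(n^{-2})$, so it is not near-optimal.

Suppose $z$ does not extend. For every candidate and every $e$, some clause is falsified by the rounded assignment, $e$, and $z$ together. This clause occurs in (16) and has $u_C\le1+\zeta$. Hence every readout form is at most $-1/8$, and every candidate has $v\le n^{-4}$. A candidate displaying flag $-1$ has $W\ge cn^{-2}/2$. Every near-optimal candidate consequently has $-by_*\ge c/2-O(1/n)$. This proves (15).

On $D$, every clause has its piece $2$, so the argument for an extending assignment applies. The baseline satisfies the conclusion with output near one.

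In both cases the dimension is $L^{O(1)}$, and all numbers are rationals with $O(L)$ bits. The instance and the queries can be written down in the stated times. □

### D.2 PROOF OF PROPOSITION 6

Use the second construction of Section D.1. If $\beta=0$, then $X$ is empty. In that case take $k=0$, omit the term $1-y_*$ from (16), and use the menu $\{\lambda_0\}$. Condition (9) holds for large $n$.

The analysis of (16) gives two facts. If $z$ extends, or if nothing is deleted, some candidate has a readout form at least $1/8$. Otherwise every readout form of every candidate is at most $-1/8$.

For (a), let the validation and test vectors have margin $bv$. By Lemma 7, this margin is at least $c/n$ in the first situation and lies in $[0,n^{-4}/c]$ in the second.

For (b), let both vectors equal $x[v-1/16]$, so that $f=e^{-V}$. In the first situation, some candidate has $v\ge1/8$ by Lemma 7(iii). The least score is then $o(1)$, and the selected output is $1-o(1)$. Every candidate with score within $0.01$ of the least has output at least $e^{-0.01-o(1)}>0.98$. In the second situation, every candidate has output $o(1)$. □

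## E PROOF OF THE LOWER BOUNDS

*Proof of Theorem 1(b)–(d).* Suppose a scheme performs one of the tasks in query time $\widetilde O(n^{Q-\delta})$. Fix a rational $\eta\in(0,1/4)$ with $4\eta Q\le\delta/2$.

Take a CNF formula on $N$ variables with any fixed clause width. After duplicate clauses are removed, its length is $N^{O(1)}$. Put $L=\lfloor N/C\rfloor$ and $n=2^L$. Choose the constant $C\ge Q$ so large that constructing and preprocessing an instance takes time $2^{N/2}N^{O(1)}$. This choice depends on the scheme and the type. It does not depend on the clause width, which affects only factors polynomial in $N$.

Let $|X|=\lfloor(1-4\eta)\kappa L\rfloor$. Let $|Y|=\lfloor(1-\eta)L\rfloor$ if $\alpha+\gamma\ge1$, and let $Y$ be empty otherwise. Then

$$|X|+|Y|\ge(Q-\delta/2)L-2.$$

Use Theorem 5 for part (c), and for part (b) when $\beta>0$. Use Proposition 6(b) for part (d). For part (b) with $\beta=0$, the condition $Q>0$ forces $\alpha+\gamma\ge1$. There we use Proposition 6(a) and compute $F(D)$ to accuracy $n^{-3}$ with one fit. In every case, the answer to $G(z)$ decides whether $z$ extends.

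Ask the query for every assignment $z$, undoing any changes to memory after each query. For a randomized scheme, use $O(N)$ independent copies and take majorities, so that all decisions are correct with probability at least $2/3$. The formula is satisfiable exactly when some $z$ extends. The total time is

$$\Big(2^{N/2}+2^{N-|X|-|Y|}\,n^{Q-\delta}\Big)N^{O(1)}\le2^{(1-\delta/(2C))N}N^{O(1)}.$$

The saving $\delta/(2C)$ is positive and independent of the clause width. This contradicts SETH. □
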